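# Covariate-adjusted precision matrix estimation with more unmeasured regulators than samples

Claude

*Autonomous unpublished manuscript*

## Summary

Gene expression is confounded both by measured genetic variants and by unmeasured regulators. We study the precision matrix of $p$ genes adjusted for $q$ measured and $h\le p$ unmeasured covariates, where $h$ may far exceed the sample size $n$. Each gene depends on at most $s$ covariates, the errors are sub-Gaussian, and the precision matrix has bounded absolute row sums. No strength or incoherence condition is imposed, so the model is not identifiable. Let $\tau=[\log\{np(q+1)\}/n]^{1/2}$. We show that the largest elementwise error outside the $k$ worst genes can be made of order $\min\{1,\tau+s\tau^2+h/(k+1)\}$. This rate is minimax when $k\le p/50$, $s^3\le q+h$, and the logarithms of $n$, $p$ and $q+h$ are comparable. If the errors are Gaussian, the precision matrix has at most $d$ nonzero entries per row and $s\tau\le1$, then the rate $\tau$ is attained outside an unknown set of $O\{d(s+\log d)h\}$ genes. On the remaining genes the graph is recovered exactly if its edges exceed a multiple of $\tau$. For bounded $s$ and $d\ge 2$, a loss of order $h$ genes is unavoidable. These estimators require exhaustive search. For Gaussian errors independent of the covariates, and standardized effects with bounded $\ell_1$ norms, $O(np)$ lasso fits and one linear program give error $O(\theta)$ outside $h\theta^{-8}$ genes, for any $\theta\le1$ above a multiple of $\tau^{1/2}$.

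*Some key words*: Dictionary learning; Gaussian graphical model; Latent confounding; Minimax rate; Multivariate regression.

## 1. Introduction

Two genes may be co-expressed because they interact, because they respond to the same genetic variant, or because they share a regulator that was never measured. Only the first mechanism should produce an edge in a gene network. Cai et al. (2013) name both kinds of confounding and give a method for the measured kind. They assume that each gene responds to few of the many genotyped markers, remove the marker effects by a Dantzig selector, and estimate the precision matrix from the residuals. When the effects are sparse enough, their rates are those of a study without confounding. Yin & Li (2011) give a likelihood method for this model, and Chen et al. (2016) develop inference for single edges. All these methods need the confounders to be observed.

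The sparsity assumption is just as natural for untyped variants and transcription factor activities: there are many of them, and each gene responds to few. Their number $h$ can easily exceed the number $n$ of subjects. Their contribution to the data matrix then typically has full rank, and it cannot be removed by discarding principal components.

Existing theory for latent confounding covers other situations. Chandrasekaran et al. (2012) separate a sparse precision matrix from a low-rank perturbation, and Frot et al. (2019) add measured covariates. Both require incoherence conditions and a sample size at least of order $p$. Agarwal et al. (2012) allow a failure of identifiability in matrix decomposition, but bound the entries of the low-rank part. Ren et al. (2015) allow $p\gg n$ when the latent contribution is elementwise small. Fan et al. (2013) remove a few pervasive factors. Shah et al. (2020) allow weaker factors, but their bounds depend on the coherence of the loadings and, unless the confounding is weak, require $h=O(n/\log p)$. Bing et al. (2020) allow more factors than samples and use sparse loadings. They assume uncorrelated errors, so there is no residual graph, and each factor must have variables that load on it alone.

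Some loss is inevitable without such assumptions, since a regulator acting on exactly two genes can imitate an edge between them. The question is how far the damage spreads. A regulator may influence thousands of genes, every gene may be strongly confounded, and the regulators themselves may be impossible to recover.

This paper shows that sparsity of the effects confines the damage. For sub-Gaussian errors and a precision matrix with bounded absolute row sums, the unmeasured regulators add a term of order $h/(k+1)$ to the elementwise error outside the $k$ worst genes. For $k\le p/50$ this term, truncated at one, cannot be improved. For Gaussian graphs of bounded degree and a bounded number of regulators per gene, only $O(h)$ genes are lost, and the others are estimated at the rate that Cai et al. (2013) obtain with observed confounders, provided that $\log n=O(\log p)$. In that setting, with edges bounded away from zero and $\log q=O(\log p)$, a sample of order $\log p$ recovers the graph on all but $o(p)$ genes whenever $h=o(p)$. The set of lost genes is not identified.

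The estimators with these guarantees are not computationally practical. We therefore also give a procedure based on convex optimization, with slower rates, for Gaussian errors and effects of bounded $\ell_1$ norm. The paper is theoretical and contains no numerical study.

## 2. Two-stage estimation with unmeasured regulators

### 2·1. Model

We observe an $n\times p$ expression matrix $Y$ and an $n\times q$ marker matrix $X$ satisfying

$$Y=F_0+Z,\qquad F_0=X\Gamma_0^{\rm T}+W\Lambda_0^{\rm T}. \tag{1}$$

The $n\times h$ matrix $W$ is unobserved. The rows of $Z$ are independent copies of a centred vector $z$ with covariance matrix $\Sigma_0=(\sigma^0_{ij})$ and precision matrix $\Omega_0=(\omega^0_{ij})$. For normal $z$, the support of $\Omega_0$ is the conditional independence graph of the adjusted expression levels. Taking $h=0$ gives the model of Cai et al. (2013), and taking $q=0$ gives that model with the genotypes withheld. An intercept counts as a column of $X$.

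For $a,b\in\mathbb R^n$, put $\langle a,b\rangle=a^{\rm T}b/n$ and $\|a\|^2=\langle a,a\rangle$. The usual vector norms are $|\cdot|_1$ and $|\cdot|_2$. For a matrix $A$, write $A_i$ for its $i$th column, $\|A\|_2$ for its spectral norm and $\|A\|_{L_\infty}$ for its largest absolute row sum. Set

$$L=\log\{np(q+1)\},\qquad \tau=(L/n)^{1/2}.$$

Throughout, $n,p\ge2$, $s\ge1$, $0\le h\le p$ and $\tau\le1$.

### 2·2. Estimation of $F_0$

Let $\mathcal F(s,h)$ consist of all matrices $X\Gamma^{\rm T}+V\Lambda^{\rm T}$ such that $V\in\mathbb R^{n\times h}$ and each row of $(\Gamma,\Lambda)$ has at most $s$ nonzero entries. Least squares over this set controls an average over genes, whereas we need control over every subset of genes. We therefore take any $\hat F\in\mathcal F(s,h)$ such that

$$\sum_{i=1}^p\big(\|Y_i-\hat F_i\|^2-\|Y_i-F_i\|^2-\kappa s\tau^2\big)_+\le\kappa h\quad\text{for all }F\in\mathcal F(s,h). \tag{2}$$

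If there is none, set $\hat F=0$. Thus a competitor may improve the fit of each gene by $\kappa s\tau^2$, but its further improvements may total at most $\kappa h$.

### 2·3. Estimation of $\Omega_0$

Let $S=(Y-\hat F)^{\rm T}(Y-\hat F)/n$. Some rows of $S$ may be badly biased, so we give each gene a slack variable. Define $\hat\Omega$ by the linear program

$$\min_{\Omega=\Omega^{\rm T},\ b\ge0}|b|_1\quad\text{subject to}\quad\|\Omega\|_{L_\infty}\le M,\quad |(S\Omega-I_p)_{ij}|\le\delta+b_i+b_j\ \ (1\le i,j\le p). \tag{3}$$

With $b=0$, the last constraint is that of Cai et al. (2011). The procedure uses upper bounds on $s$, $h$ and the constants in the conditions below. We do not study data-driven tuning.

## 3. Rates of convergence of the estimators

### 3·1. Convergence rate of $\hat F-F_0$

*Condition* 1. The matrix $Z$ is independent of $X$, and $E\exp(a^{\rm T}z)\le\exp(K|a|_2^2/2)$ for all $a\in\mathbb R^p$.

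*Condition* 2. Each row of $(\Gamma_0,\Lambda_0)$ has at most $s$ nonzero entries.

*Condition* 3. The precision matrix satisfies $\|\Omega_0\|_{L_\infty}\le M$.

These conditions do not restrict the sizes of the effects, the number of genes that a regulator influences, or the correlations among the covariates. The matrix $W$ may even depend on $Z$. In two respects they are stronger than the conditions of Cai et al. (2013): the tail bound is joint rather than coordinatewise, and $M$ is treated as a constant.

Below, $C$ denotes constants depending only on the constants in the conditions and on the tuning constants. *With high probability* means with probability at least $1-C/(np)$.

**Theorem 1.** *Let Conditions 1 and 2 hold, and let $\kappa$ be a sufficiently large constant. With high probability, (2) has a solution and every solution satisfies*

$$\sum_{i=1}^p\big\{\|(\hat F-F_0)_i\|^2-6\kappa s\tau^2\big\}_+\le6\kappa h.$$

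The term $s\tau^2$ is the usual prediction error of sparse regression with observed covariates. The cost of not observing $W$ is of order $h$ in total, shared among all the genes.

### 3·2. Convergence rate of $\hat\Omega-\Omega_0$

For a $p\times p$ matrix $D$ and an integer $k\ge0$, define the trimmed elementwise loss

$$|D|_{\infty,k}=\min_{|\mathcal E|\le k}\ \max_{i,j\notin\mathcal E}|D_{ij}|,$$

where $\mathcal E$ ranges over sets of genes and an empty maximum is zero. At $k=0$ this is the elementwise $\ell_\infty$ norm.

**Theorem 2.** *Let Conditions 1–3 hold. Take $\kappa$ as in Theorem 1 and $\delta=\kappa'(\tau+s\tau^2)$, with $\kappa'$ a sufficiently large constant. With high probability, simultaneously for all $k\ge0$,*

$$|\hat\Omega-\Omega_0|_{\infty,k}\le C\min\Big\{1,\ \tau+s\tau^2+\frac h{k+1}\Big\}. \tag{4}$$

The loss never exceeds $2M$, so (4) also holds in expectation. No relation between $h$ and $n$ is required. When $s\tau\le1$, which corresponds to condition (12) of Cai et al. (2013), the error is $O(\tau)$ outside $h/\tau$ genes.

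### 3·3. Minimax lower bound

Let $\mathcal P$ be the set of models satisfying Conditions 1–3 in which $z$ is normal and $(X,W)$ has independent standard normal entries, independent of $Z$.

**Theorem 3.** *Let $K,M\ge2$, $p\ge50$, $0\le k\le p/50$ and $s^3\le q+h$. For an absolute constant $c>0$,*

$$\inf_{\hat\Omega}\sup_{\mathcal P}E|\hat\Omega-\Omega_0|_{\infty,k}\ge c\min\Big\{1,\ \Big(\frac{\log p}n\Big)^{1/2}+\frac{s\log(q+h)}n+\frac h{k+1}\Big\}.$$

In this range, (4) is therefore the minimax rate whenever $L$ is at most a constant multiple of both $\log p$ and $\log(q+h)$. The theorem also shows that Condition 2 cannot simply be dropped. If $q=0$, $s=n$ and $h=n^3$, the risk stays bounded away from zero however large $p$ is, even after 2% of the genes are discarded.

## 4. Graphical model selection

Now let $z$ be normal, and suppose that each row of $\Omega_0$ has at most $d$ nonzero entries. We replace the exceptional set of size $h/\tau$ by one whose size is bounded independently of $n$. The estimator is built from pairwise tests, following the general approach of Le Cam (1973) and Birgé (2006). Each test first projects out the confounding allowed by both of the models being compared.

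A *candidate* is a triple $\vartheta=(\Gamma,\Lambda,\Omega)$ in which $(\Gamma,\Lambda)$ satisfies Condition 2 and $\Omega$ is symmetric, satisfies Condition 3, has eigenvalues at least $1/K$, and has at most $d$ nonzero entries per row. Its mean space is

$$\mathcal L_\vartheta=\{XG^{\rm T}+V\Lambda^{\rm T}:\operatorname{supp}(G)\subseteq\operatorname{supp}(\Gamma),\ V\in\mathbb R^{n\times h}\}.$$

Take two candidates $\vartheta,\vartheta'$ and two ordered lists $I,J$, each consisting of $r\ge1$ distinct genes. Let $U$ contain the columns of $\Omega$ listed in $I$, and let $U'$ contain the columns of $\Omega'$ listed in $J$. Put $\mathcal L=\mathcal L_\vartheta+\mathcal L_{\vartheta'}$. Let $P$ project $\mathbb R^{nr}$ onto the orthogonal complement of $\operatorname{vec}(\mathcal LU+\mathcal LU')$, and define

$$\psi(\vartheta,\vartheta',I,J)=\frac1n\Big[\operatorname{vec}(YU)^{\rm T}P\operatorname{vec}(YU')-\operatorname{tr}\{P(U'^{\rm T}\Omega^{-1}U\otimes I_n)\}\Big].$$

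Accept $\vartheta$ if, for all $\vartheta'$, $r$, $I$ and $J$,

$$|\psi(\vartheta,\vartheta',I,J)|\le\kappa\tau\{r+(dshr)^{1/2}\}. \tag{5}$$

If $d(s+\log d)\tau\le1/8$, let $\tilde\Omega$ be the precision matrix of any accepted candidate, or $I_p$ if there is none. Otherwise let $\tilde\Omega$ be the estimator of Theorem 2. Write $\theta_{\min}$ for the smallest magnitude of a nonzero entry of $\Omega_0$.

**Theorem 4.** *Let Conditions 1–3 hold with normal errors. Suppose that $s\tau\le1$, that $\Omega_0$ has at most $d$ nonzero entries per row, and that $\kappa$ is a sufficiently large constant. There is a constant $C_1$ such that, with high probability, some set $\mathcal E$ satisfies*

$$|\mathcal E|\le Ch\min\{d(s+\log d),\ \tau^{-1}\},\qquad\max_{i,j\notin\mathcal E}|\tilde\omega_{ij}-\omega^0_{ij}|\le C_1\tau. \tag{6}$$

*Set to zero the entries of $\tilde\Omega$ of magnitude at most $C_1\tau$. On the same event, the resulting submatrix on the genes outside $\mathcal E$ has no false edges and has spectral norm error at most $2C_1d\tau$. If $\theta_{\min}>2C_1\tau$, all its signs are correct.*

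For bounded $s$ and $d$, the number of genes lost is at most a constant times the number of unmeasured regulators, however many genes each regulator influences. The next result shows that this order is necessary.

**Theorem 5.** *Let $h\ge1$ and let $m$ be an integer with $2\le m\le\min(d,p/h)$. There are two Gaussian models satisfying Conditions 1–3 with $s=1$ and $K=M=2$, each with at most $d$ nonzero entries per row of $\Omega_0$ and with $\theta_{\min}\ge1/(2m)$, that have the following property. For any graph estimator, under one of the two models and with probability at least $1/2$, at least $h(m-1)/2$ genes must be deleted before the estimated and true graphs agree.*

The choice $m=\min\{d,\lfloor(5C_1\tau)^{-1}\rfloor\}$ meets the signal condition of Theorem 4. Provided that $2\le m\le p/h$, the bound on $|\mathcal E|$ in (6) is thus optimal within a factor of order $s+\log d$. Whether this factor is needed remains open.

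## 5. A procedure based on convex optimization

We now replace the search in (2) by repeated lasso fits (Tibshirani, 1996), in which the residuals of randomly chosen genes serve as additional covariates. Using residuals as new dictionary elements is an idea of Bhaskara & Tai (2019), who bound the total reconstruction error of a sparse factorization without incoherence. Our problem also requires control of individual genes, and the fit must not absorb the correlated errors. Random sampling and a median step achieve this.

Fix $\theta\in(0,1]$, and put $\lambda=\theta^2$ and $T=\lceil\kappa\theta^{-4}\rceil$. One run proceeds as follows.

*Step* 1. Draw independent sets $H_1,\ldots,H_T$, each containing every gene independently with probability $\theta/T$. Start with the design $\Phi=X$.

*Step* 2. For $t=1,\ldots,T$, minimize $\|Y_i-\Phi\beta\|^2+2\lambda|\beta|_1$ for every gene $i$, and call the residual $R_i^t$. Then append to $\Phi$ the columns $R_j^t/\|R_j^t\|$ for $j\in H_t$ with $R_j^t\ne0$.

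*Step* 3. Draw $t^*$ uniformly from $\{1,\ldots,T\}$ and return the matrix with entries $\langle R_i^{t^*},R_j^{t^*}\rangle$.

Perform $2\lceil6L\rceil+1$ independent runs and let $S$ be the elementwise median of their outputs. Let $\check\Omega$ solve (3) with this $S$ and $\delta=\kappa'\theta$. Neither $s$ nor $h$ is needed.

*Condition* 4. The pair $(X,W)$ is independent of $Z$, all its columns satisfy $\|\cdot\|\le1$, and each row of $(\Gamma_0,\Lambda_0)$ has $\ell_1$ norm at most a constant $A_0$.

**Theorem 6.** *Let Conditions 1, 3 and 4 hold with normal errors, and let $\kappa,\kappa'$ be sufficiently large constants. There is a constant $C_2\ge1$ such that, if $C_2\tau^{1/2}\le\theta\le1$, then with high probability*

$$|\check\Omega-\Omega_0|_{\infty,k}\le C\theta,\qquad k=\lfloor h\theta^{-8}\rfloor.$$

*The procedure uses at most $Cnp$ lasso fits, each with at most $q+Cnp$ regressors, and one linear program.*

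If $\tau\to0$ and $h=o(p)$, the choice $\theta=\max\{C_2\tau^{1/2},(h/p)^{1/9}\}$ gives uniform consistency outside $o(p)$ genes. We do not claim that the exponents in Theorem 6 are optimal.

## 6. Extension

The proof of Theorem 2 does not depend on exact sparsity or on additivity of the effects. In particular, it covers arbitrary epistasis among typed and untyped binary variants.

**Theorem 7.** *Let Conditions 1 and 3 hold, and let the tuning constants be sufficiently large.*

(a) *Under Condition 4, the estimator of § 2 with $s=\lceil1/\tau\rceil$ satisfies $|\hat\Omega-\Omega_0|_{\infty,k}\le C\{\tau+h/(k+1)\}$ for all $k$, with high probability.*

(b) *Suppose instead that $X$ and $W$ are binary, and that each column of $F_0$ is an arbitrary function, applied rowwise, of at most $s$ columns of $(X,W)$. In (2), search over all matrices of this form, with $W$ ranging over binary matrices. Then (4) holds with high probability, with $s\tau^2$ replaced by $s\tau^2+2^s/n$ in both the estimator and the bound.*

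By part (a), exhaustive search reaches accuracy $\tau$ under the conditions of Theorem 6, whereas our guarantee for the convex procedure stops at $\tau^{1/2}$. We do not know whether a polynomial-time method can close this gap.

## Appendix

### Proofs of the theorems

We use three standard inequalities; see Hsu et al. (2012) and Vershynin (2018). Let a vector $\xi$ satisfy the moment bound in Condition 1, and let $P$ be a fixed orthogonal projection of rank at most $m$. Then, for $u>0$,

$$\operatorname{pr}\{|P\xi|_2^2>C(m+u)\}\le e^{-u}. \tag{A1}$$

If $\xi$ is also normal and $A$ is a fixed matrix of rank at most $m$, then

$$\operatorname{pr}\big[|\xi^{\rm T}A\xi-E\xi^{\rm T}A\xi|>C\|A\|_2\{(mu)^{1/2}+u\}\big]\le2e^{-u}. \tag{A2}$$

Finally, Bernstein's inequality gives, with high probability,

$$\max_{i,j}|\langle Z_i,Z_j\rangle-\sigma^0_{ij}|\le C\tau. \tag{A3}$$

Conditions 1 and 3 place the eigenvalues of $\Sigma_0$ in $[1/M,K]$.

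We also use the sign-pattern bound of Warren (1968), in the form given by Goldberg & Jerrum (1995). It implies that $u$ real polynomials of degree at most $g$ in $\nu$ variables take at most $(8egu)^\nu$ sign vectors in $\{-1,0,1\}^u$. The following consequence lets us avoid all conditions on the sizes and collinearity of the effects.

**Lemma A1.** *Let $A(t)$, $t\in\mathbb R^\nu$, be a matrix with $N$ rows whose entries are polynomials of degree at most two. Let $P(t)$ project onto its column space. For $0<\epsilon<1$, there is a partition of $\mathbb R^\nu$ into at most $(CN/\epsilon)^{4(\nu+1)}$ classes within each of which $\|P(t)-P(t')\|_2\le\epsilon$.*

*Proof.* As $v\downarrow0$, the matrix $P(t,v)=AA^{\rm T}(AA^{\rm T}+vI_N)^{-1}$ tends to $P(t)$. Choose $v_t>0$ with $\|P(t,v_t)-P(t)\|_2\le\epsilon/3$. The entries of $P(t,v)$ lie in $[-1,1]$ and have the form $f_{ab}/f$, where $f=\det(AA^{\rm T}+vI_N)>0$. Both $f_{ab}$ and $f$ are polynomials in $(t,v)$ of degree at most $4N$.

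Put $\eta=\epsilon/(3N)$. Classify $t$ by the signs at $(t,v_t)$ of the polynomials $f_{ab}-j\eta f$, for integers $|j|\le\lceil1/\eta\rceil$. There are at most $9N^3/\epsilon$ such polynomials, so Warren's bound gives the stated number of classes. Within a class, the matrices $P(t,v_t)$ differ elementwise by at most $\eta$, and hence by at most $\epsilon/3$ in spectral norm. □

**Lemma A2.** *Under Condition 1, the following holds with high probability. For every $\Delta\in\mathcal F(2s,2h)$, every set $I$ of genes and every injection $\pi:I\to\{1,\ldots,p\}$,*

$$\sum_{i\in I}\frac{\langle\Delta_i,Z_{\pi(i)}\rangle^2}{\|\Delta_i\|^2}\le C_0(h+|I|s\tau^2), \tag{A4}$$

*where $0/0=0$ and $C_0$ depends only on $K$.*

*Proof.* Condition on $X$. Fix $r=|I|\ge1$, and fix $I$, $\pi$ and the supports of the coefficient rows indexed by $I$. For given $r$ there are at most $p^{2r}(q+2h+1)^{2sr}\le e^{CsrL}$ choices.

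Let $t$ collect the at most $2sr$ loadings on unmeasured columns. For fixed $t$, let the measured coefficients and the unmeasured columns vary. Then $(\Delta_i)_{i\in I}$ ranges over a subspace of $\mathbb R^{nr}$ of dimension at most $2sr+2nh$. This subspace is spanned by the columns of a matrix that is affine in $t$. Denote its projection by $P(t)$, and put $\xi=(Z_{\pi(i)})_{i\in I}$. Since $\pi$ is injective, $\xi$ satisfies the moment bound in Condition 1.

Lemma A1 with $\epsilon=1/(nr)$ gives at most $e^{CsrL}$ classes. Apply (A1) to one representative $P(t_0)$ of each class and to the identity, taking $u$ to be a large multiple of $srL$. A union bound over all choices and all $r$ shows that, with high probability,

$$|P(t)\xi|_2^2\le2|P(t_0)\xi|_2^2+2\epsilon^2|\xi|_2^2\le C_0(nh+srL)$$

in every case.

The set $\mathcal F(2s,2h)$ is closed under rescaling of individual columns. Hence the vector $v$ with blocks $\langle\Delta_i,Z_{\pi(i)}\rangle\Delta_i/\|\Delta_i\|^2$ lies in one of these subspaces. For that subspace, $|v|_2^2=v^{\rm T}\xi\le|v|_2|P(t)\xi|_2$. The left side of (A4) equals $|v|_2^2/n$. □

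**Lemma A3.** *Let Condition 3 hold. Suppose that $S$ is symmetric, that $|S_{ij}-\sigma^0_{ij}|\le\epsilon+a_i+a_j$ for a vector $a\ge0$, and that $\delta\ge M\epsilon$. Then every solution of (3) satisfies, for all $k$,*

$$|\hat\Omega-\Omega_0|_{\infty,k}\le2M\delta+16M^2|a|_1/(k+1).$$

*Proof.* Write $\operatorname{abs}(A)$ for the elementwise absolute value, and put $b=Ma+\operatorname{abs}(\Omega_0)a$. Since $S\Omega_0-I_p=(S-\Sigma_0)\Omega_0$, the pair $(\Omega_0,b)$ is feasible. The optimal slack vector therefore satisfies $|\hat b|_1\le|b|_1\le2M|a|_1$. The identity

$$\hat\Omega-\Omega_0=\Omega_0(S\hat\Omega-I_p)-(S\Omega_0-I_p)^{\rm T}\hat\Omega$$

gives $|\hat\omega_{ij}-\omega^0_{ij}|\le2M\delta+w_i+w_j$, where

$$w=\operatorname{abs}(\Omega_0)\hat b+M\hat b+Mb+\operatorname{abs}(\hat\Omega)b,\qquad|w|_1\le8M^2|a|_1.$$

After the $k$ largest coordinates of $w$ are removed, the others are at most $|w|_1/(k+1)$. □

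*Proof of Theorems* 1 *and* 2. Work on the events (A3) and (A4), and take $\kappa\ge C_0$. For $F\in\mathcal F(s,h)$, the difference $\Delta=F_0-F$ belongs to $\mathcal F(2s,2h)$, and

$$\|Z_i\|^2-\|Z_i+\Delta_i\|^2\le\langle\Delta_i,Z_i\rangle^2/\|\Delta_i\|^2.$$

Apply (A4) to the genes for which the left side exceeds $\kappa s\tau^2$. This shows that $F_0$ satisfies (2).

Now put $\Delta=F_0-\hat F$. For a set $I$, write $x^2=\sum_{i\in I}\|\Delta_i\|^2$ and $y^2=\kappa(h+|I|s\tau^2)$. Taking $F=F_0$ in (2) gives $x^2+2\sum_{i\in I}\langle\Delta_i,Z_i\rangle\le y^2$. By (A4) and the Cauchy–Schwarz inequality, $x^2-2xy\le y^2$. Thus

$$\sum_{i\in I}\|\Delta_i\|^2\le6\kappa(h+|I|s\tau^2)\quad\text{for every }I, \tag{A5}$$

which proves Theorem 1.

Let

$$Q_{ij}=S_{ij}-\langle Z_i,Z_j\rangle=\langle\Delta_i,Z_j\rangle+\langle Z_i,\Delta_j\rangle+\langle\Delta_i,\Delta_j\rangle.$$

For any injection $\pi$ on $I$, apply (A4) and (A5) to both $(I,\pi)$ and $(\pi(I),\pi^{-1})$. This gives

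$$\sum_{i\in I}|Q_{i\pi(i)}|\le(2\sqrt6+6)y^2\le11y^2.$$

Hence every bipartite matching has total weight at most $11\kappa h$ under the weights $(|Q_{ij}|-11\kappa s\tau^2)_+$.

Egerváry's theorem (Schrijver, 2003, Ch. 17) states that the maximum weight of a bipartite matching equals the minimum of $|u|_1+|v|_1$ over vectors $u,v\ge0$ such that $u_i+v_j$ is at least the weight of $(i,j)$ for all $i,j$. Take $a=u+v$ for a minimizing pair. Together with (A3), this gives

$$|S_{ij}-\sigma^0_{ij}|\le C(\tau+s\tau^2)+a_i+a_j,\qquad|a|_1\le11\kappa h.$$

Lemma A3 and the trivial bound $2M$ prove Theorem 2. □

*Proof of Theorems* 3 *and* 5. We bound the three terms separately, using

$$|D+D'|_{\infty,2k}\le|D|_{\infty,k}+|D'|_{\infty,k}. \tag{A6}$$

*The term $h/(k+1)$.* Assume $h\ge1$. Take $g\le h$ disjoint blocks of $m\ge2$ genes, and let $v_1,\ldots,v_g$ be their indicator vectors scaled to unit length. In the first model, $\Omega_0=I_p$ and $\Lambda_0=(v_1,\ldots,v_g,0)$. In the second, $\Lambda_0=0$ and $\Omega_0=I_p-\frac12\sum_lv_lv_l^{\rm T}$. In both, $\Gamma_0=0$.

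Both models give the rows of $Y$ the law $N(0,I_p+\sum_lv_lv_l^{\rm T})$, independently of $X$. Their precision matrices differ by $1/(2m)$ at every pair within a block. Deleting fewer than $g(m-1)$ genes leaves such a pair.

Take $g=h$. No graph can agree with each of the two true graphs after deleting fewer than $h(m-1)/2$ genes for each. Since the data have the same law under both models, Theorem 5 follows.

For Theorem 3, take $g=\min(h,2k+1)$ and $m=\lceil(2k+1)/g\rceil+1$. Then $g(m-1)>2k$ and $gm\le3(2k+1)\le p$. By (A6), the two losses of any estimator sum to at least $1/(2m)\ge\min\{1,h/(k+1)\}/12$.

*The term $(\log p/n)^{1/2}$.* Set all effects to zero and let $p'=\lfloor p/2\rfloor$. A permutation $\pi$ of $\{1,\ldots,p'\}$ defines a graph joining $i$ to $p'+\pi(i)$, with adjacency matrix $A_\pi$. Put $\Omega_\pi=I_p+\rho A_\pi$, where $\rho=c(\log p/n)^{1/2}\le1/2$.

At most $p'!/\lceil p'/2\rceil!$ permutations differ from a given one in at most $p'/2$ places. Greedy selection therefore gives at least $\lceil p'/2\rceil!$ permutations that differ pairwise in more than $p'/2\ge2k$ places. For any two of them, $|\Omega_\pi-\Omega_{\pi'}|_{\infty,2k}\ge\rho$, so by (A6) an estimate with loss below $\rho/2$ determines $\pi$.

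The logarithm of the number of these permutations is at least of order $p\log p$. The Kullback–Leibler divergence of each model from the model with $\Omega_0=I_p$ is at most $Cnp\rho^2$. For small $c$, Fano's inequality (Tsybakov, 2009) gives a risk of at least $\rho/4$.

*The term $s\log(q+h)/n$.* We use a sparse mixture of the kind employed by Ingster et al. (2010) and Ren et al. (2015). Reveal $W$ to the estimator. Put $q'=q+h$ and $\rho=\min\{1/2,\ s\log q'/(12n)\}$, and let $v$ denote a row of $(X,W)$.

Form $p'$ disjoint pairs of genes and give them independent fair bits. A leftover gene is independent standard normal. For a pair $(y_1,y_2)$, let $(y_1-y_2)/\sqrt2$ be standard normal and independent of everything else, and put $y_+=(y_1+y_2)/\sqrt2$. If the bit is zero, $y_+$ is standard normal and independent of $v$. If it is one,

$$y_+=\beta^{\rm T}v+(1-\rho)^{1/2}e,$$

where $e$ is independent standard normal noise. The vector $\beta$ equals $(\rho/s)^{1/2}$ on a uniformly chosen set of $s$ coordinates and is zero elsewhere. It is drawn independently for each pair and is common to all subjects. These models belong to $\mathcal P$. The precision entry of the pair is zero in the first case and $\rho/\{2(1-\rho)\}\ge\rho/2$ in the second.

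Let $f_0$ and $f_1$ be the densities of the $n$ observations of $(v,y_+)$ under the two bits, with $\beta$ integrated out. Let $\beta'$ be an independent copy of $\beta$, and let $O$ be the size of the overlap of their supports. Gaussian integration gives

$$\int\frac{f_1^2}{f_0}=E(1-\beta^{\rm T}\beta')^{-n}\le Ee^{2n\rho O/s}\le\Big(1+\frac s{q'}e^{2n\rho/s}\Big)^s\le\exp(s^2q'^{-5/6})\le e.$$

The second inequality compares sampling without and with replacement (Hoeffding, 1963). Since $\int\min(f_0,f_1)\ge(2\int f_1^2/f_0)^{-1}$, any guess of the bit errs with probability at least $1/(4e)>1/11$. The other pairs carry no further information about this bit given $(X,W)$.

Guess each bit by comparing the estimated entry with $\rho/4$. The number of errors is at most $p'$ and has mean at least $p'/11$. It therefore exceeds $p'/22\ge k$ with probability at least $1/22$. On that event the loss is at least $\rho/4$.

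The maximum of the three bounds proves Theorem 3. □

*Proof of Theorem* 4. If $d(s+\log d)\tau>1/8$, then (6) follows from Theorem 2 with $k=\lfloor h/\tau\rfloor$. Assume the opposite inequality. Then $ds\tau\le1/8$ and $d^2s/n\le1/64$.

Each of $U$ and $U'$ has at most $dr$ nonzero rows. Hence $\mathcal LU$ and $\mathcal LU'$ each have dimension at most $2dsr+2nh$, and

$$\operatorname{rank}(I_{nr}-P)\le4(nh+dsr). \tag{A7}$$

We first show that the true candidate $\vartheta_0$ is accepted. Condition on $X$. Since $F_0\in\mathcal L$, we may replace $Y$ by $Z$ in $\psi(\vartheta_0,\vartheta',I,J)$. Put $\xi=\operatorname{vec}(Z)$ and $A=(U\otimes I_n)(I_{nr}-P)(U'\otimes I_n)^{\rm T}$. Then

$$\psi=\operatorname{tr}\{U^{\rm T}(Z^{\rm T}Z/n-\Sigma_0)U'\}-n^{-1}\big[\xi^{\rm T}A\xi-\operatorname{tr}\{A(\Sigma_0\otimes I_n)\}\big]. \tag{A8}$$

The columns of $U$ and $U'$ have $\ell_1$ norm at most $M$. By (A3), the first term is therefore at most $Cr\tau$ in magnitude, uniformly in $\vartheta'$, $I$ and $J$.

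For the second term, fix $r$. Fix also $I$, $J$, the supports of $U$ and $U'$, and the supports of both candidates' coefficient rows at the at most $2dr$ genes where $U$ or $U'$ is nonzero. There are at most $e^{CdsrL}$ choices. The range of $I_{nr}-P$ is then spanned by vectors whose entries are polynomials of degree at most two in the relevant entries of $U,U',\Lambda,\Lambda'$. There are at most $6dsr$ such entries.

Apply Lemma A1 with $\epsilon=1/(np)$. Refine its partition by a grid of mesh $\epsilon/p$ for the nonzero entries of $U$ and $U'$, which lie in $[-M,M]$. This gives at most $e^{CdsrL}$ classes, within each of which $A$ varies by at most $C\epsilon$ in spectral norm. On (A3) we have $|\xi|_2^2\le Cnp$, so the bracket in (A8) varies by at most $C$ within a class.

We have $\|A\|_2\le M^2$, and (A7) bounds the rank of $A$. Apply (A2) to one representative of each class, with $u$ a large multiple of $dsrL$, and take a union bound over all choices and all $r$. With high probability, the second term of (A8) is uniformly at most

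$$C\{\tau(dshr)^{1/2}+dsr\tau^2\}\le C\tau\{(dshr)^{1/2}+r\}$$

in magnitude. Thus $\vartheta_0$ is accepted when $\kappa$ is large.

Let $\tilde\vartheta$ be any accepted candidate and put $D=\tilde\Omega-\Omega_0$. The statistics $\psi(\vartheta_0,\tilde\vartheta,I,J)$ and $\psi(\tilde\vartheta,\vartheta_0,J,I)$ have the same projection and the same term involving $Y$. Subtracting them and using $\tilde\Omega(\Sigma_0-\tilde\Omega^{-1})\Omega_0=D$, we obtain

$$\big|n^{-1}\operatorname{tr}\{P(D_{JI}\otimes I_n)\}\big|\le2\kappa\tau\{r+(dshr)^{1/2}\} \tag{A9}$$

for all $I$ and $J$, where $D_{JI}$ is the corresponding ordered submatrix.

The rest of the proof is deterministic. Call a set of entries of $D$ a matching if they lie in distinct rows and distinct columns. A matching forms the diagonal of some $D_{JI}$. If a matching is maximal within a set of entries, deleting the genes that index it removes every entry of that set. Each row and column of $D$ has at most $2d$ nonzero entries.

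Put $t_0=16\kappa\tau(ds)^{1/2}$. Take a maximal matching, of size $\nu$, among the entries of magnitude greater than $t_0$. At least half of its members have the same sign. Each member is joined to at most $4d-2$ others by nonzero off-diagonal entries of the corresponding submatrix. Greedy selection therefore gives $r\ge\nu/(8d)$ members of the same sign for which $D_{JI}$ is diagonal. For these, the left side of (A9) is at least

$$t_0\operatorname{tr}(P)/n\ge t_0(r-4h-4dsr/n).$$

If $r>16h$, this is at least $t_0r/2$, while the right side of (A9) is at most $3\kappa\tau r(ds)^{1/2}<t_0r/2$. Hence $\nu\le128dh$. After at most $256dh$ genes are deleted, all surviving entries have magnitude at most $t_0$.

Suppose now that all surviving entries have magnitude at most $t$, where $t\ge16\kappa\tau$. Take a maximal matching among those of magnitude greater than $t/2$, and keep the $r$ members with the more frequent sign. Then $\|D_{JI}\|_2\le2dt$, so (A7) and (A9) give

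$$rt/2-8dt(h+dsr/n)\le2\kappa\tau\{r+(dshr)^{1/2}\}.$$

Since $8d^2s/n\le1/8$ and $2\kappa\tau\le t/8$, it follows that $r\le32dh+(8\kappa\tau/t)(dshr)^{1/2}$. Therefore

$$r\le64dh+64(\kappa\tau/t)^2dsh.$$

Deleting at most $4r$ further genes replaces $t$ by $t/2$.

Repeat this for $t=t_0,t_0/2,\ldots$ until $t<16\kappa\tau$. There are at most $1+\log_2(ds)$ steps, and the values of $(\kappa\tau/t)^2$ sum to less than one. In total, at most $Cd(s+\log d)h$ genes are deleted. This proves (6).

Outside $\mathcal E$, thresholding sets every truly zero entry to zero and leaves errors of at most $2C_1\tau$ elsewhere. The error submatrix is symmetric with at most $d$ nonzero entries per row, which gives the spectral bound. Entries with $|\omega^0_{ij}|>2C_1\tau$ survive with the correct sign. □

*Proof of Theorem* 6. Condition on $(X,W)$. On (A3), $\max_i\|Y_i\|\le B$ for a constant $B\ge1$, and every lasso residual obeys the same bound. Take $\kappa\ge200B^2$, and put $\mu=(4B\lambda)^{1/2}\ge\lambda$ and $m=\lceil T/\theta\rceil$.

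First fix such data and consider the randomness of one run. At time $t$, call gene $i$ *balanced* if $\max_l|\langle R_i^t,W_l\rangle|\le\mu$. Call $i$ and $j$ *linked* if $|\langle R_i^t,R_j^t\rangle|\ge2B\lambda$. Call $i$ *rich* if it is linked to at least $m$ genes, possibly including itself.

If $i$ is rich at time $t$, then with conditional probability at least $1/2$ one of these genes belongs to $H_t$. In that case a unit column $u$ with $|\langle R_i^t,u\rangle|\ge2\lambda$ is appended. Optimizing its coefficient alone lowers the lasso objective of gene $i$ by $(|\langle R_i^t,u\rangle|-\lambda)^2\ge\lambda^2$. The optimal objective is nonincreasing in $t$ and lies in $[0,B^2]$. Consequently

$$\operatorname{pr}(i\text{ is rich at }t^*)\le2B^2/(\lambda^2T)\le0.01.$$

Next fix $t$ and $l$. Suppose that $N$ genes are not rich and satisfy $|\langle R_i^t,W_l\rangle|>\mu$. We bound $N$ by a packing argument similar to that of Bhaskara & Tai (2019). Greedy selection gives $r\ge N/m$ of these genes, no two of them linked. With suitable signs,

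$$r^2\mu^2\le\Big\|\sum\pm R_i^t\Big\|^2\le rB^2+r^2\mu^2/2.$$

Thus $N\le2B^2m/\mu^2\le C\theta^{-7}$. Summing over $l$, at most $Ch\theta^{-7}$ genes are neither rich nor balanced at any given time.

Let $\mathcal E$ contain the genes that are neither rich nor balanced at $t^*$ with probability greater than $0.01$. Then $|\mathcal E|\le Ch\theta^{-7}$. Every other gene is balanced at $t^*$ with probability at least $0.98$.

We next show that the appended columns absorb little of the error. Let $H=\bigcup_tH_t$. Write $Z_i=e_i+Z_i'$, where $e_i$ is the population linear regression of $Z_i$ on $(Z_j)_{j\in H}$. Each coordinate of $e_i$ has variance

$$v_i=(\Sigma_0)_{iH}\{(\Sigma_0)_{HH}\}^{-1}(\Sigma_0)_{Hi}\le M\sum_{j\in H}(\sigma^0_{ij})^2.$$

Each gene belongs to $H$ with probability at most $\theta$, so $Ev_i\le MK^2\theta$. Call $i$ *good* in a run if it is balanced at $t^*$ and $v_i\le100MK^2\theta$. Given the data, any $i,j\notin\mathcal E$ are both good with probability at least $0.94$, independently across runs. By Hoeffding's inequality, except with probability $p^2e^{-4L}$, every such pair is good in a majority of the runs.

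Now condition instead on the randomness of one run and on $(Z_j)_{j\in H}$. The appended columns depend on $Y$ only through its columns in $H$, so they are fixed, as are the $e_i$. The matrix $Z'$ has independent centred normal rows with covariance matrix at most $KI_p$. Since $\theta^2\ge\tau$, we have $T\le Cn/L$. Normal tail bounds and Bernstein's inequality therefore show that, except with probability $C(np)^{-3}$,

$$|\langle Z_i',u\rangle|\le C\tau\|u\|\le\lambda\|u\|/2,\qquad\|e_i\|^2\le Cv_i,\qquad|\langle Z_i',Z_j'\rangle-\sigma^0_{ij}|\le C\tau+(v_iv_j)^{1/2}. \tag{A10}$$

Here $i$ and $j$ range over all genes, and $u$ ranges over the columns of $\Phi$ and $W$ and the vectors $e_j$. The bound by $\lambda\|u\|/2$ holds when $C_2$ is large. There are at most $Cn$ runs, so with high probability (A10) holds in all of them.

Consider a good gene $i$ at time $t^*$, with residual $R_i$ and lasso coefficients $\beta_i$. Let $f_i$ be the $i$th column of $F_0$, and put

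$$\Delta_i=R_i-Z_i'=f_i+e_i-\Phi\beta_i.$$

The lasso optimality conditions give $\langle R_i,\Phi\beta_i\rangle=\lambda|\beta_i|_1$ and $|\langle R_i,X_j\rangle|\le\lambda$ for all $j$. As $i$ is balanced, $\langle R_i,f_i\rangle\le A_0\mu$. Hence, by (A10),

$$\begin{aligned}\|\Delta_i\|^2&=\langle\Delta_i,e_i\rangle+\langle R_i-Z_i',f_i-\Phi\beta_i\rangle\\&\le\tfrac12\|\Delta_i\|^2+\tfrac12\|e_i\|^2+A_0(\mu+\lambda/2)-\tfrac12\lambda|\beta_i|_1.\end{aligned}$$

It follows that $\|\Delta_i\|^2+\lambda|\beta_i|_1\le C\theta$. For every $j$, we then have

$$|\langle Z_j',\Delta_i\rangle|\le\tfrac12\lambda(A_0+\|e_i\|+|\beta_i|_1)\le C\theta.$$

Expanding $\langle R_i,R_j\rangle$ shows that it is within $C\theta$ of $\sigma^0_{ij}$ whenever both genes are good.

The median thus satisfies $|S_{ij}-\sigma^0_{ij}|\le C\theta$ for $i,j\notin\mathcal E$, and all its errors are at most $B^2+K$. Lemma A3 with $a_i=(B^2+K)1(i\in\mathcal E)$ gives

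$$|\check\Omega-\Omega_0|_{\infty,k}\le C\theta+Ch\theta^{-7}/(k+1)\le C\theta$$

for $k=\lfloor h\theta^{-8}\rfloor$. There are at most $CLTp\le Cnp$ fits, each with at most $q+pT$ regressors. □

*Proof of Theorem* 7. The proof of Theorem 2 uses only that $F_0$ belongs to the search set, that (A3) holds, and that (A4) holds for differences of members of the search set.

(a) Each column of $F_0$ lies in the convex hull of the columns of $\pm A_0(X,W)$. By Maurey's sampling argument, an average of $s$ independent draws from a representing distribution has mean squared error at most $A_0^2/s$. Hence $F_0=F_1+N$ with $F_1\in\mathcal F(s,h)$ and $\|N_i\|^2\le A_0^2\tau\le A_0^2s\tau^2$, where $N$ depends only on $(X,W)$ and the coefficients.

By the Cauchy–Schwarz inequality, $Z+N$ satisfies (A4) with a larger constant. It also satisfies (A3), because $|\langle N_i,N_j\rangle|\le A_0^2\tau$ and, by independence, $\max_{i,j}|\langle N_i,Z_j\rangle|\le C\tau$ with high probability. Apply the proof of Theorem 2 to $Y=F_1+(Z+N)$ and use $s\tau^2\le2\tau$.

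(b) In the proof of Lemma A2, fix $I$, $\pi$, the two binary matrices of unmeasured covariates, and the sets of columns on which the genes in $I$ depend. There are at most $2^{2nh}e^{CsrL}$ choices. For each choice, the differences lie in a fixed subspace of dimension at most $2^{s+1}r$ that is closed under rescaling of individual columns. Apply (A1) with $u$ a large multiple of $nh+srL$. A union bound gives (A4) with $s\tau^2+2^s/n$ in place of $s\tau^2$. □
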